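# Belief-Based Revision under the AGM and Darwiche–Pearl Postulates Makes Epistemic Planning Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic planners keep the beliefs of all agents in one Kripke model. Multi-agent versions of the AGM and Darwiche–Pearl postulates have been proposed as the standard for revising such a model. We determine what this standard costs in planning. We consider finite KD or KD45 models over at least two propositions, and propositional actions that can make agents revise, either actually or at any depth within the beliefs of others. An operator is *belief-based* if an agent's revised beliefs depend only on the input and on her previous beliefs, nested ones included. We prove that plan existence is undecidable for *every* belief-based operator that satisfies Inclusion, Vacuity and DP2, already with five fixed actions and a fixed goal of modal depth one. For belief-based operators that treat all agents alike we obtain a dichotomy: planning for goals of depth one is decidable exactly when revised first-degree beliefs never depend on higher-order beliefs. If either DP2 or the requirement of being belief-based is dropped, all remaining conditions can be met by an operator for which planning is decidable with goals of any depth.

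## 1 Introduction

An epistemic planner searches for actions that lead a group of agents to desired beliefs, including beliefs about each other. In the approach based on dynamic epistemic logic, the search runs over Kripke models and the actions are event models (Baltag, Moss, and Solecki 1998; Bolander and Andersen 2011). Plan existence is decidable if all preconditions and effects are propositional (Yu, Wen, and Liu 2013; Aucher, Maubert, and Pinchinat 2014). It is undecidable if preconditions may mention beliefs (Aucher and Bolander 2013), even at modal depth one and without effects (Achilleos 2026).

An ordinary announcement leaves an agent inconsistent if she had ruled out its content, so planning with fallible agents needs belief revision. One can add plausibility orders to the model (Baltag and Smets 2008), or replace it by sets of models or by formulas (Aucher 2010; Huang et al. 2017). Thielscher and Son (2026) instead keep the single, plain Kripke model that planners already use. They lift to this setting the postulates of Alchourrón, Gärdenfors, and Makinson (1985) and of Darwiche and Pearl (1997). They identify DP2, by which a later input cancels an earlier one that it contradicts, as the postulate that is hard to meet.

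The reason for keeping the plain model is to plan with it. We therefore ask whether one can plan with an operator that meets the postulates. In this paper, *we prove that every belief-based operator satisfying Inclusion, Vacuity and DP2 makes planning with propositional actions undecidable* (Theorem 2). The setting is as follows.

- There are at least two propositions.
- All models, including those the operator returns, are finite and consistent at every depth. They may be introspective (KD45) or not (KD).
- Revision is applied wherever an action prescribes it, including within the beliefs of other agents.

Being belief-based means that an agent revises on the basis of what she believes. It excludes dependence on facts that her beliefs do not reflect, and on features of the model that are lost under the bisimulation contraction that planners commonly perform (Bolander, Burigana, and Montali 2024).

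Earlier undecidability proofs choose modal preconditions to suit the reduction. Here the only modal ingredient is the operator, over which we have no control: it may be uncomputable, and it may overwrite all higher-order beliefs of the reviser. The test of whether an input contradicts an agent's beliefs is not the cause either. We give two operators that perform this test and keep planning decidable. One is belief-based and satisfies all postulates but DP2, and the other satisfies all postulates but is not belief-based (Theorems 4 and 5).

The cause is memory. DP2 forces an agent to remember possibilities that she has discarded, and a belief-based operator can keep this record only in her higher-order beliefs. We show that any operator that reads those beliefs can be made to pass one bit from a deeper level of nesting to a shallower one. Propositional actions can run a Turing machine at ever greater depth, and revision then carries the outcome up to the goal. For belief-based operators that treat all agents alike, the same argument gives an exact criterion for the decidability of planning with goals of depth one (Theorem 3).

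## 2 Background

**Kripke models.** Fix a finite non-empty set $\mathcal A$ of agents and a finite set $\mathcal P$ of propositions with $|\mathcal P|\ge 2$. Let $\Omega=2^{\mathcal P}$ be the set of valuations. We identify a proposition formula with the subset of $\Omega$ that satisfies it. Belief formulas are built from $\mathcal P$ with Boolean connectives and the modalities $\mathbf B_a$.

A Kripke model $M=\langle W,\{R_a\}_{a\in\mathcal A},\pi\rangle$ has a finite set $W$ of worlds and a map $\pi:W\to\Omega$. The formula $\mathbf B_a\psi$ holds at $w$ if $\psi$ holds throughout $R_a(w)$. The model is a *KD model* if every $R_a(w)$ is non-empty. It is a *KD45 model* if, in addition, $R_a(v)=R_a(w)$ whenever $v\in R_a(w)$.

We fix one of these two classes, and "model" means a member of it. All results hold for either choice. A *state* is a pointed model $S=(M,s)$. We use the standard fact that worlds of finite models are bisimilar if and only if they satisfy the same formulas (Blackburn, de Rijke, and Venema 2001). Put

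$$\mathrm{Bel}_a(S)=\{\psi\mid S\models\mathbf B_a\psi\},\qquad X_a(S)=\{\pi(v)\mid v\in R_a(s)\}.$$

The first set contains the beliefs of $a$ of all degrees. The second describes her *first-degree* beliefs, that is, her beliefs in proposition formulas.

**Revision postulates.** An *operator* $*$ assigns a state $S*\mathbf B_a\varphi$ to each state $S$, agent $a$ and non-empty input $\varphi\subseteq\Omega$. The postulates of Thielscher and Son (2026) compare states by their first-degree beliefs. Closure, their two Consistency postulates, and Extensionality (equivalent inputs to an agent give equal results) hold by our conventions. The other postulates are required for all states and non-empty inputs. With $S^\varphi=S*\mathbf B_a\varphi$ and $c$ ranging over the agents other than $a$, the AGM postulates read:

- *Success:* $X_a(S^\varphi)\subseteq\varphi$.
- *Inclusion:* $X_a(S)\cap\varphi\subseteq X_a(S^\varphi)$ and $X_c(S)\subseteq X_c(S^\varphi)$.
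- *Vacuity:* if $X_a(S)\cap\varphi\ne\emptyset$, the converses of these inclusions hold.
- *Superexpansion:* $X_a(S^\varphi)\cap\psi\subseteq X_a(S^{\varphi\cap\psi})$ and $X_c(S^\varphi)\subseteq X_c(S^{\varphi\cap\psi})$.
- *Subexpansion:* if $X_a(S^\varphi)\cap\psi\neq\emptyset$, the converses of these inclusions hold.

For iterated revision let $S_1=S*\mathbf B_b\psi$ and $S_2=(S*\mathbf B_a\varphi)*\mathbf B_b\psi$. Write $S_1\doteq S_2$ if every agent has the same first-degree beliefs in both states.

- **DP1:** if $\mathbf B_b\psi\to\mathbf B_a\varphi$ is valid, then $S_2\doteq S_1$.
- **DP2:** if $\mathbf B_b\psi\to\mathbf B_a\neg\varphi$ is valid, then $S_2\doteq S_1$.
- **DP3:** if $X_a(S_1)\subseteq\varphi$, then $X_a(S_2)\subseteq\varphi$.
- **DP4:** if $X_a(S_1)\cap\varphi\ne\emptyset$, then $X_a(S_2)\cap\varphi\neq\emptyset$.
- **IN** (after Jin and Thielscher 2007): if $X_a(S_1)\cap\varphi\ne\emptyset$, then $X_a(S_2)\subseteq\varphi$.

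## 3 Planning with Belief Revision: Basic Concepts

**Belief-based and flat operators.** An operator is *belief-based* if

$$\mathrm{Bel}_a(S)=\mathrm{Bel}_a(S')\ \Longrightarrow\ \mathrm{Bel}_a(S*\mathbf B_a\varphi)=\mathrm{Bel}_a(S'*\mathbf B_a\varphi).$$

It is *flat for $a$* if $X_a(S*\mathbf B_a\varphi)$ is determined by $X_a(S)$ and $\varphi$. It is *symmetric* if it commutes, up to isomorphism, with every permutation of the agents.

**Actions.** A propositional *event model* $\langle\Sigma,\{E_a\}_{a\in\mathcal A},\mathit{pre},\mathit{eff}\rangle$ has a finite set $\Sigma$ of events. Its relations satisfy the frame conditions of the chosen class. Each event $e$ has a precondition $\mathit{pre}(e)\subseteq\Omega$ and an effect $\mathit{eff}(e):\Omega\to\Omega$.

We require event models to be *total*: the preconditions of the events in each set $E_a(e)$ cover $\Omega$. Information that could contradict an agent's beliefs reaches her as an input to revision. An *action* $\alpha$ accordingly consists of a total event model, a designated event $e_0$, and a partial function that assigns inputs to pairs $(a,E_a(e))$.

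For example, suppose that $a$ is told whether $p$ holds while $b$ watches without hearing the answer. We take two events with preconditions $p$ and $\neg p$ that $b$ cannot tell apart. Their sets of $a$-successors are two singletons with precondition $\Omega$, which carry the inputs $p$ and $\neg p$.

The action is applicable in $S=(M,s)$ if $\pi(s)\in\mathit{pre}(e_0)$. Its result $S\cdot\alpha$ has the designated world $(s,e_0)$ and is obtained in two stages.

1. Form the usual product $N$. Its worlds are the pairs $(w,e)$ with $\pi(w)\in\mathit{pre}(e)$, and $(w,e)$ has valuation $\mathit{eff}(e)(\pi(w))$. Its $a$-successors are the worlds of $N$ in $R_a(w)\times E_a(e)$.
2. For every world $u=(w,e)$ of $N$ and agent $a$ such that $(a,E_a(e))$ has an input $\varphi$, add a disjoint copy of $(N',u')=(N,u)*\mathbf B_a\varphi$. Replace the $a$-successors of $u$ by those of $u'$.

Totality makes $N$ serial, and both stages preserve the KD45 condition. For the second stage, observe that a set of $a$-successors either lies in one of the added copies or consists of worlds whose $a$-successors were not replaced. Hence $S\cdot\alpha$ is a state.

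**Plan existence.** The *plan existence problem for $*$* takes a state, a finite set of actions and a belief formula, the goal. It asks whether some applicable sequence of these actions leads to a state that satisfies the goal. Without inputs, this is a special case of the decidable problem of Yu, Wen, and Liu (2013).

**Cells and rows.** Let $O(a)=\mathcal A$ for KD and $O(a)=\mathcal A\setminus\{a\}$ for KD45. An *$a$-cell* of a model is a non-empty set $C$ of worlds such that, in the case of KD45, $R_a(v)=C$ for all $v\in C$. Every set $R_a(w)$ is an $a$-cell. Conversely, every $a$-cell can be made the set of $a$-successors of a new world.

Two cells, possibly of different models, are *equivalent* if each world of either is bisimilar to a world of the other. For a belief-based operator we may therefore define

$$F_{a,\varphi}(C)=X_a(S*\mathbf B_a\varphi),$$

where $S=(M,s)$ is any state in which $R_a(s)$ is equivalent to $C$. Equivalent cells have the same value.

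An *$a$-row* over a model $L$ consists of a valuation and, for each $c\in O(a)$, a $c$-cell of $L$. The $a$-row of a world $v$ is $(\pi(v),(R_c(v))_{c\in O(a)})$. A non-empty finite list $T$ of $a$-rows defines an $a$-cell $\langle T\rangle$ in an extension of $L$. This cell has one new world for each row, with the valuation and successor sets that the row specifies. For KD45, each new world also has $\langle T\rangle$ as its set of $a$-successors. Matching worlds with their rows gives two facts.

- If $T$ lists the rows of all worlds of an $a$-cell $C$, possibly with repetitions, then $\langle T\rangle$ is equivalent to $C$.
- Replacing a cell in a row by an equivalent one leaves $\langle T\rangle$ unchanged up to equivalence.

## 4 Revision and Higher-Order Beliefs

It is well known that DP2 conflicts with AGM revision as a function of belief sets (Lehmann 1995; Darwiche and Pearl 1997). We need the following form of this observation.

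**Lemma 1.** *An operator that satisfies Inclusion, Vacuity and DP2 is flat for no agent.*

*Proof.* Choose $p\in\mathcal P$, a valuation $x_0$ that satisfies $p$, and distinct valuations $x_1,x_2$ that do not. For $i=1,2$, take a state $S_i$ with $X_a(S_i)=\{x_0,x_i\}$ and put $S_i'=S_i*\mathbf B_ap$. Inclusion and Vacuity give $X_a(S_1')=X_a(S_2')=\{x_0\}$. Together with DP2 they give

$$X_a(S_i'*\mathbf B_a\neg p)=X_a(S_i*\mathbf B_a\neg p)=\{x_i\}.\qquad\Box$$

Theorem 5 of Thielscher and Son (2026) states that their operator $*_{\mathrm{rb}}$ satisfies all postulates. That operator changes the valuation of each accessible world separately, so it is flat, and by Lemma 1 the statement cannot hold. Concretely, let $a$ consider exactly $p\wedge q$ and $\neg p\wedge\neg q$ possible, with no inference rules. Revision by $p$ turns the second world into $p\wedge\neg q$, whereas Vacuity requires $a$ to believe $q$.

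For the rest of this section, let $*$ be belief-based. We say that $a$ *consults* $b\in O(a)$ if

$$F_{a,\varphi}(\langle T\rangle)\ne F_{a,\varphi}(\langle T'\rangle)$$

for some input $\varphi$ and two lists $T,T'$ of $a$-rows that differ only in the $b$-cell of one row. This relation defines the *consultation graph* of $*$ on $\mathcal A$. For KD it may have loops, which count as cycles.

**Lemma 2.** *If $*$ is not flat for $a$, then $a$ consults some agent.*

*Proof.* There are $a$-cells $C,C'$ with the same set of valuations and an input $\varphi$ with $F_{a,\varphi}(C)\ne F_{a,\varphi}(C')$. Taking a disjoint union, we may assume that they lie in one model. List all pairs $(v_i,v_i')\in C\times C'$ with $\pi(v_i)=\pi(v_i')$. Every world of either cell occurs in some pair.

Let $T$ list the rows of the $v_i$ and $T'$ those of the $v_i'$. Then $\langle T\rangle$ and $\langle T'\rangle$ are equivalent to $C$ and $C'$. Corresponding rows have the same valuation, so we can turn $T$ into $T'$ by changing one cell of one row at a time. One of these steps changes the value of $F_{a,\varphi}$. $\Box$

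A propositional event can add worlds to a cell on the condition that a given valuation occurs in it. We therefore bring consultation into a form where the two alternatives differ by added worlds. Write $r[D]$ for the row $r$ with its $b$-cell replaced by $D$. For a statement $A$, let $[\![A]\!]$ be $1$ if $A$ is true and $0$ otherwise, and let $\oplus$ be addition modulo $2$.

**Lemma 3.** *Suppose that $a$ consults $b$. Then there are a model $L$, a list $U$ of $a$-rows and an $a$-row $r$ over $L$, non-empty lists $G,H$ of $b$-rows over $L$, an input $\varphi$, a valuation $y$ and a bit $\kappa$ with the following property. For*

$$D^0=\langle G\rangle,\qquad D^1=\langle G,H\rangle,\qquad C^t=\langle U,r[D^t]\rangle,$$

*we have $[\![\,y\in F_{a,\varphi}(C^t)\,]\!]=t\oplus\kappa$ for $t=0,1$.*

*Proof.* By assumption, for suitable $L,U,r,\varphi$ the function $f(D)=F_{a,\varphi}(\langle U,r[D]\rangle)$ takes different values on two $b$-cells of $L$. Let $G$ and $H$ list the rows of these two cells. Then $f(\langle G\rangle)\neq f(\langle H\rangle)$, so $f(\langle G,H\rangle)$ differs from at least one of these values. Exchanging $G$ and $H$ if necessary, we have $f(D^0)\neq f(D^1)$. Take $y$ in the symmetric difference of these sets and $\kappa=[\![\,y\in f(D^0)\,]\!]$. $\Box$

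We call these data a *switch* from $b$ to $a$.

## 5 Undecidability of Plan Existence

The following theorem assumes none of the postulates.

**Theorem 1.** *Let $*$ be a belief-based operator whose consultation graph has a cycle. Then there are five actions and a goal of modal depth one such that the halting problem many-one reduces to the set of states from which these actions can achieve the goal.*

As in earlier reductions (Bolander and Andersen 2011; Lê Cong, Pinchinat, and Schwarzentruber 2018), we write a machine configuration along a chain of worlds. The new task is to retrieve the outcome with an unknown operator. Each use of a switch may destroy everything below it, and a propositional action cannot look ahead to see where the switch should be placed. We let the planner choose the place and arrange that a wrong choice cannot produce a positive answer.

**Words and signals.** Going round the cycle gives a sequence $a_1,a_2,\dots$ with some period $m$ such that $a_j$ consults $a_{j+1}$. Choose switches from $a_{j+1}$ to $a_j$, also with period $m$, and give their components the subscript $j$. By taking a disjoint union, we may assume that all of them use the same model $L$. Define bits

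$$\beta_1=0,\qquad \beta_{j+1}=\beta_j\oplus\kappa_j.$$

All these data depend only on $j$ modulo $2m$. A cell is *on at level $j$* if $[\![\,y_j\text{ occurs in the cell}\,]\!]=\beta_j$. Otherwise it is *off at level $j$*.

The *levels* of a state $(M,s)$ are the non-empty sets

$$V_0=\{s\},\qquad V_j=\bigcup_{w\in V_{j-1}}R_{a_j}(w).$$

The state *spells* a finite or infinite word $z_0z_1\cdots$ over $\Omega$ if, for each position $j$, all worlds in $V_j$ have valuation $z_j$. It spells $z_0\cdots z_n$ *with signal* $\sigma\in\{\mathrm{on},\mathrm{off}\}$ if, in addition, $R_{a_{n+1}}(w)$ is $\sigma$ at level $n+1$ for every $w\in V_n$. We fix three distinct valuations and write them as $\circ$, $\bullet$ and $\#$.

**Conventions for event models.** Each event model below contains an idle event $\epsilon$, with precondition $\Omega$, the identity effect, and $E_c(\epsilon)=\{\epsilon\}$ for all $c$. It also contains a copy of $L$, with the relations of $L$. In this copy each world becomes an event with precondition $\Omega$ whose effect is constantly that world's valuation.

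An event *for a row* has the row's valuation as its constant effect and the copies of the row's cells as its successor sets. Its precondition is $\Omega$ unless we specify another.

We group the events outside the copy of $L$, other than $\epsilon$ and the designated event, into cells. For KD45, the $c$-successors of an event in a $c$-cell are that cell. Every successor set not otherwise specified is $\{\epsilon\}$. Since $a_{j+1}\in O(a_j)$, these conventions never conflict with the specifications below. The frames obtained belong to the chosen class.

**Switch cells.** For each $j$ modulo $2m$ we define three cells of events.

- The $a_{j+1}$-cell $\mathit{Read}_j$ has an event for each row of $G_j$, and an event with precondition $\{y_{j+1}\}$ for each row of $H_j$.
- The $a_{j+1}$-cell $\mathit{Off}_j$ has an event for each row in the list that defines $D_j^{\,1-\beta_{j+1}}$.
- The $a_j$-cell $Z_j$ has an event for each row of $U_j$ and two modified events for the row $r_j$. One has precondition $\{\#\}$, and its $a_{j+1}$-successors are $\mathit{Read}_j$. The other has precondition $\Omega\setminus\{\#\}$, and its $a_{j+1}$-successors are $\mathit{Off}_j$.

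The preconditions in each of these cells cover $\Omega$. The pair $(a_j,Z_j)$ receives the input $\varphi_j$ whenever an action uses $Z_j$. No other inputs are assigned.

**Lemma 4.** *Let $u=(w,e)$ be a world of the product with $E_{a_j}(e)=Z_j$, and let all worlds in $R_{a_j}(w)$ have the same valuation $z$. Let $C$ be the set of $a_j$-successors of $u$ after the action.*

1. *If $z\neq\#$, then $C$ is off at level $j$.*
2. *If $z=\#$ and $R_{a_{j+1}}(v)$ is $\sigma$ at level $j+1$ for all $v\in R_{a_j}(w)$, then $C$ is $\sigma$ at level $j$.*

*Proof.* In case 1 put $t=1-\beta_{j+1}$. In case 2 put $t=[\![\,y_{j+1}\text{ occurs in }R_{a_{j+1}}(v)\,]\!]$, which is the same for all $v\in R_{a_j}(w)$. In both cases we must show that $C$ is on at level $j$ exactly if $t=\beta_{j+1}$.

Let $C_N$ be the set of $a_j$-successors of $u$ in the product $N$, before revision. Map each world in or reachable from $C_N$ to the world of $C_j^t$, $D_j^t$ or $L$ for which its event stands. The following observations show that this map is well defined and sends each successor set onto the corresponding successor set.

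- All events for $U_j$ occur in $C_N$, together with exactly one of the two events for $r_j$. So $C_N$ is mapped onto $C_j^t$.
- Consider a world $(v,f)\in C_N$ where $f$ is an event for $r_j$. In case 1 all events of $\mathit{Off}_j$ occur among its $a_{j+1}$-successors. In case 2 all events for $G_j$ occur there. The events for $H_j$ all occur if $t=1$, and none of them occurs if $t=0$. In both cases this successor set is mapped onto $D_j^t$.
- For KD45, the $a_j$-successors of a world in $C_N$ are again $C_N$. Likewise, each world in one of the $a_{j+1}$-cells just considered has that cell as its set of $a_{j+1}$-successors.
- Every remaining successor set has the form $R_c(v')\times K$, where $K$ is the copy of the required cell of $L$. By seriality it is mapped onto that cell.

The map also preserves valuations, so it is a bisimulation. Thus $C_N$ is equivalent to $C_j^t$, and the valuations in $C$ form the set $F_{a_j,\varphi_j}(C_j^t)$. By Lemma 3, $C$ is on at level $j$ if and only if $t\oplus\kappa_j=\beta_j$, that is, $t=\beta_{j+1}$. $\Box$

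The lemma asks nothing of the cells $R_{a_{j+1}}(v)$ beyond whether one valuation occurs in them. They may therefore be outputs of earlier revisions, with arbitrary higher-order content.

**Scans.** A *scan* is a deterministic finite transducer that reads $z_0,z_1,\dots$ and writes one valuation for each valuation read. Its state records the position modulo $2m$. Its initial state is used only at position $0$, where it requires a particular letter. In all other states it accepts every letter. After position $j$ the scan may end in one of two ways: it may *stop*, or it may *fire* at level $j+1$.

A scan defines an action as follows. For each state $q$ and each letter $z$ accepted in $q$ there is an event $(q,z)$. Its precondition is $\{z\}$ and its constant effect is the letter written. The single event of the initial state is designated. If $q$ belongs to position $j\ge1$, the events $(q,z)$ form an $a_j$-cell $Q_q$. For an event $(q,z)$ at position $j\geq 0$, the set of $a_{j+1}$-successors is

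- $Q_{q'}$ if the scan continues in state $q'$,
- $\{\epsilon\}$ if it stops, and
- $Z_{j+1}$ if it fires.

This event model is finite and total.

Suppose that the action is applicable in $S$, that $S$ spells $z_0\cdots z_k$, and that the scan reads these letters in states $q_0,\dots,q_k$. The cells $Q_q$ carry no input. By induction on $j\le k$, level $j$ of $S\cdot\alpha$ is therefore $V_j\times\{(q_j,z_j)\}$, so $S\cdot\alpha$ spells the letters written. If the scan stops after position $k$, each later level is $V_j\times\{\epsilon\}$, and any remaining letters and signal are preserved. If it fires and $S$ also spells a letter at position $k+1$, Lemma 4 applies to every world of level $k$.

**The machine.** Fix a deterministic universal Turing machine with a two-way infinite tape, and let halting configurations repeat forever. Write a configuration as a sequence $c=(c_i)_{i\in\mathbb Z}$ that is blank for $i\le0$ and for all large $i$. Exactly one symbol carries the head and the control state. There is a local rule $g$ such that the next configuration has the symbol $g(c_{i-1},c_i,c_{i+1})$ at position $i$. Hence

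$$c_i^+=g(c_{i-3},c_{i-2},c_{i-1})$$

defines the next configuration shifted two places to the right, which is again blank for $i\leq 0$.

Encode the symbols by blocks of equal length over $\{\circ,\bullet\}$, using only $\circ$ for the blank. Let $\mathrm{code}(c)$ be the resulting encoding of $c_1c_2\cdots$. A transducer that stores the last three blocks can write $\mathrm{code}(c^+)$ while it reads $\mathrm{code}(c)$.

**The five actions.** In the following scans, the *root letter* is the letter at position $0$. In all cases not mentioned, a scan copies the current letter and stops.

- **step** requires and keeps the root letter $\circ$. It then rewrites $\mathrm{code}(c)$ as $\mathrm{code}(c^+)$.
- **report** changes the root letter from $\circ$ to $\bullet$. It writes $\circ$ until it has read the whole block that contains the head, and writes $\#$ at the next position $n$. At position $n+1$ it writes a valuation that makes a cell on at level $n+1$ if the control state is halting, and off otherwise. (It uses either $y_{n+1}$ or a different valuation.) Then it stops.
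- **push** requires and keeps the root letter $\bullet$. It copies the following run of $\bullet$. If the next letter is $\circ$, it writes $\bullet$ and stops.
- **lift** requires and keeps the root letter $\bullet$. It replaces each letter of the following run of $\bullet$ by $\circ$. If the next letter is $\circ$, it writes $\#$ and fires.
- **finish** changes the root letter from $\bullet$ to $\#$ and fires at level $1$.

The goal is $\#\wedge\mathbf B_{a_1}\neg y_1$, where a valuation stands for the formula that defines it. As $\beta_1=0$, the goal says that the state spells $\#$ with signal on.

*Proof of Theorem 1.* Given an initial configuration $c$, let $z_0\cdots z_n$ be a prefix of $\circ\,\mathrm{code}(c)$ after which only $\circ$ occurs. Take worlds $w_0,\dots,w_n$ with these valuations and a world $w_{n+1}$ with valuation $\circ$. Put $R_{a_j}(w_{j-1})=\{w_j\}$ for $1\le j\le n+1$, and for KD45 also $R_{a_j}(w_j)=\{w_j\}$. Let all other successor sets be $\{w_{n+1}\}$. The state $S_c$ with designated world $w_0$ spells $\circ\,\mathrm{code}(c)$ and is computable from $c$. The actions and the goal do not depend on $c$.

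While the root letter is $\circ$, only step and report are applicable, and step simulates the machine. Say that a state has *form* $(i,k,\sigma)$ if it spells the root letter $\bullet$ followed by $\bullet^i\circ^k\#$, with signal $\sigma$. The action report produces a state of some form $(0,k,\sigma)$, where $\sigma$ is on exactly if the machine has halted.

In a state of form $(i,k,\sigma)$ only push, lift and finish are applicable. The description of scans and Lemma 4 give their results:

| Action | Case | Result |
|---|---|---|
| push | $k=0$ | form $(i,0,\sigma)$ |
| push | $k\ge1$ | form $(i+1,k-1,\sigma)$ |
| lift | $k=0$ | form $(0,i,\sigma)$, without firing |
| lift | $k=1$ | form $(0,i,\sigma)$, by Lemma 4(2) |
| lift | $k\ge2$ | form $(0,i,\mathrm{off})$, by Lemma 4(1) |
| finish | $i=k=0$ | spells $\#$ with signal $\sigma$, by Lemma 4(2) |
| finish | $i+k\ge1$ | spells $\#$ with signal off, by Lemma 4(1) |

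For the two firing cases of lift, note that it writes $\#$ at position $i+1$ and fires at level $i+2$. The letter at that level is $\#$ exactly if $k=1$.

The goal can hold only after finish, and then no action is applicable. No line of the table turns an off signal on. So a successful plan must execute report in a halting configuration.

Conversely, suppose that the machine halts. Enough applications of step, followed by report, give a state of form $(0,k,\mathrm{on})$. If $k\geq1$, then $k-1$ applications of push give the form $(k-1,1,\mathrm{on})$, and lift gives $(0,k-1,\mathrm{on})$. Repeating this leads to $(0,0,\mathrm{on})$, from which finish achieves the goal. $\Box$

Our main result follows.

**Theorem 2.** *Let $*$ be a belief-based operator on finite KD models, or on finite KD45 models, over at least two propositions. If $*$ satisfies Inclusion, Vacuity and DP2, then its plan existence problem is undecidable. This holds already for five actions and a goal of modal depth one that depend only on $*$.*

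*Proof.* By Lemmas 1 and 2, every agent consults some agent. Since $\mathcal A$ is finite, the consultation graph has a cycle, and Theorem 1 applies. $\Box$

Lemmas 2 and 3 keep the input that witnesses the failure of flatness, so the actions in Theorem 2 need no input other than the literal $\neg p$. Moreover, no cell with an input can be reached from inside a different one. The result therefore does not depend on how simultaneous nested revisions are ordered.

For symmetric operators, Theorem 1 has an exact converse.

**Theorem 3.** *Let $*$ be belief-based and symmetric. Plan existence for $*$ with goals of modal depth at most one is decidable if and only if $*$ is flat for every agent.*

*Proof.* If $*$ is not flat for some agent, then by symmetry it is flat for none. Lemma 2 yields a cycle, and Theorem 1 applies.

Suppose that $*$ is flat for every agent. Its effect on the reviser's first-degree beliefs is then given by a finite table. The tuple $(\pi(s),(X_a(S))_{a\in\mathcal A})$ determines the applicability of actions and the truth of the goal. After an action, the root valuation is $\mathit{eff}(e_0)(\pi(s))$. The new set for $a$ is

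$$\{\mathit{eff}(f)(x)\mid f\in E_a(e_0),\ x\in X_a(S)\cap\mathit{pre}(f)\},$$

revised according to the table if $(a,E_a(e_0))$ has an input. Plan existence thus becomes reachability in a finite, computable graph of tuples. $\Box$

## 6 Three Revision Operators

We now show that any two of the following properties can be had together: being belief-based, satisfying DP2, and having a decidable plan existence problem. All other postulates hold in each case.

Each operator below leaves the old model intact and adds a new designated world. This world has the old valuation, the old $c$-successors for $c\neq a$, and a new $a$-cell. Let $C=R_a(s)$ and $X=X_a(S)$. Given the intended new set $Y$ of valuations, define a list $T(C,\varphi,Y)$ as follows.

- If $X\cap\varphi\ne\emptyset$, it lists the rows of the worlds of $C$ that satisfy $\varphi$. In this case $Y$ will always be $X\cap\varphi$.
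- Otherwise it contains, for each $v\in C$ and $y\in Y$, the row of $v$ with its valuation replaced by $y$.

Fix a linear order $<$ on $\Omega$. The *lexicographic revision* of a total preorder on $\Omega$ by $\varphi$ puts $\varphi$ strictly below its complement and keeps the order within each part (Nayak 1994).

**Linear revision.** Let $X\diamond\varphi$ be $X\cap\varphi$ if this is non-empty, and $\{\min_<\varphi\}$ otherwise. This is a known rule on belief sets (Sauerwald and Thimm 2024; see also Herzig, Konieczny, and Perrussel 2003). The operator $*_{\mathrm{lin}}$ uses the new cell $\langle T(C,\varphi,X\diamond\varphi)\rangle$.

**Counting revision.** The operator $*_{\mathrm{cnt}}$ stores a preorder in the number of worlds of the cell. Enumerate the total preorders on $\Omega$ as $\preceq_0,\dots,\preceq_{n-1}$. The preorder *read from* $C$ is obtained from $\preceq_{|C|\bmod n}$ by making $X$ the lowest level and keeping the order of the other valuations.

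Let $\preceq_l$ be its lexicographic revision by $\varphi$, and let $Y$ be the lowest level of $\preceq_l$. Extend $T(C,\varphi,Y)$ by fewer than $n$ copies of one of its rows with valuation $\min_<Y$, so that its length is congruent to $l$ modulo $n$. This list defines the new cell. The preorder read from the new cell is $\preceq_l$.

**Sphere revision.** The operator $*_{\mathrm{sph}}$ stores a system of spheres (Grove 1988) in second-degree beliefs. It needs a choice of $h(a)\in O(a)$ for each $a$, which for KD45 requires at least two agents.

Consider the family $\{X_{h(a)}(M,v)\mid v\in C\}$. If it is a chain with least member $X$ and greatest member $\Omega$, we read from $C$ the preorder that has these sets as its non-empty initial segments. Otherwise we read the preorder with initial segments $X$ and $\Omega$.

Let $Y_1\subset\dots\subset Y_k=\Omega$ be the non-empty initial segments of its lexicographic revision by $\varphi$. Add, for each $i$, a model $K_i$ with one world for each valuation in $Y_i$ and with all relations universal. The new cell has a row $(y,(K_i)_{c\in O(a)})$ for each $y\in Y_1$ and $i\le k$. Again, the preorder read from the new cell is the revised one.

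**Theorem 4.** *The operators $*_{\mathrm{cnt}}$ and $*_{\mathrm{sph}}$ satisfy all postulates, and $*_{\mathrm{lin}}$ satisfies all except DP2. The operators $*_{\mathrm{lin}}$ and $*_{\mathrm{sph}}$ are belief-based.*

*Proof.* (*AGM*) For each operator, $X_a(S*\mathbf B_a\varphi)$ is the set $\min(\varphi)$ of minimal elements of $\varphi$ in a total preorder whose lowest level is $X$ and which does not depend on $\varphi$. For $*_{\mathrm{lin}}$, the valuations outside $X$ are ordered by $<$. The beliefs of other agents do not change. The AGM postulates follow because $\min(\varphi)\cap\psi\subseteq\min(\varphi\cap\psi)$, with equality if the left side is non-empty.

(*Iteration, $a\neq b$*) The premise of DP2 never holds, and that of DP1 means $\varphi=\Omega$. Revision by $\mathbf B_a\Omega$ changes no first-degree beliefs and nothing reachable through $b$'s cell, so DP1 holds. For arbitrary $\varphi$, the set $X_a$ is a non-empty subset of $\varphi$ after both revisions, which gives DP3, DP4 and IN.

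(*Iteration, $a=b$*) The premises of DP1 and DP2 mean $\psi\subseteq\varphi$ and $\psi\cap\varphi=\emptyset$. Since the sets $X_a$ are non-empty, IN implies DP3 and DP4.

For $*_{\mathrm{cnt}}$ and $*_{\mathrm{sph}}$, revision by $\varphi$ and then $\psi$ yields $\min(\varphi\cap\psi)$ if $\varphi\cap\psi\ne\emptyset$, and $\min(\psi)$ otherwise. This gives DP1, DP2 and IN.

For $*_{\mathrm{lin}}$ and DP1, let $\psi\subseteq\varphi$. If $X$ meets $\varphi$, then $(X\diamond\varphi)\cap\psi=X\cap\psi$, so $(X\diamond\varphi)\diamond\psi=X\diamond\psi$. If not, both sides equal $\{\min_<\psi\}$.

For $*_{\mathrm{lin}}$ and IN, suppose that $X\diamond\psi$ meets $\varphi$. If $X\diamond\varphi$ meets $\psi$, then $(X\diamond\varphi)\diamond\psi\subseteq\varphi$. Otherwise $X\cap\varphi\cap\psi=\emptyset$, and the supposition forces $X\cap\psi=\emptyset$. Then $(X\diamond\varphi)\diamond\psi=\{\min_<\psi\}=X\diamond\psi$, and this singleton lies in $\varphi$. DP2 fails by Lemma 1, as $*_{\mathrm{lin}}$ is flat.

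(*Belief-based*) In finite models, equal sets $\mathrm{Bel}_a$ come from equivalent cells. Both $*_{\mathrm{lin}}$ and $*_{\mathrm{sph}}$ turn equivalent cells into equivalent cells. $\Box$

Thus $*_{\mathrm{sph}}$ shows that Theorem 2 is not vacuous. For the other two operators we adapt the bounded bisimulation argument of Yu, Wen, and Liu (2013).

**Theorem 5.** *Plan existence is decidable for $*_{\mathrm{lin}}$ and for $*_{\mathrm{cnt}}$, with goals of arbitrary modal depth.*

*Proof.* Identify two natural numbers if both are zero, or if both are positive and congruent modulo $n$. There are finitely many classes, and addition is well defined on them. For a cell $C$, let $\mathrm{cnt}(C)$ give, for each valuation, the class of the number of worlds in $C$ with that valuation. Define *types* by $t_0(w)=\pi(w)$ and, for $d\ge1$,

$$\tau_d(C)=\bigl(\mathrm{cnt}(C),\{t_{d-1}(v)\mid v\in C\}\bigr),\qquad t_d(w)=\bigl(\pi(w),(\tau_d(R_c(w)))_{c\in\mathcal A}\bigr).$$

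There are finitely many types for each $d$. Types of depth $d$ determine those of smaller depth, and $t_d(w)$ determines the truth at $w$ of formulas of modal depth at most $d$. We prove three claims, each by induction on $d$. For $t_0$ the claims are immediate.

1. *The type $t_d(w,e)$ in the product is computable from $t_d(w)$ and $e$.* For each pair $(x,f)$ with $f\in E_c(e)$ and $x\in\mathit{pre}(f)$, the count of $x$ in $R_c(w)$ is added to the new count of $\mathit{eff}(f)(x)$. The types $t_{d-1}(v,f)$ of the successors are given by induction.

2. *If revision by $\varphi$ turns the $a$-cell $C$ into $C'$, then $\tau_d(C')$ is computable from $\tau_d(C)$, $a$ and $\varphi$.* The vector $\mathrm{cnt}(C)$ determines $X$ and $|C|\bmod n$. It therefore determines $Y$, the counts in $T(C,\varphi,Y)$, the number of added copies, and so $\mathrm{cnt}(C')$. The type $t_{d-1}$ of a new world is determined by its valuation and the type $t_{d-1}$ of the world that supplied its row. For KD45 and $d\ge2$ we also need $\tau_{d-1}(C')$, which is given by induction. Copies of a row add no further types.

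3. *The type $t_d(w,e)$ after both stages of the action is computable from $t_d(w)$ and $e$.* If $(c,E_c(e))$ has an input, claims 1 and 2 give the type of the new $c$-cell. Otherwise the cell consists of the same worlds as in the product. Its counts are given by claim 1, and the final types $t_{d-1}$ of its worlds by induction.

For a goal of depth $d$, it now suffices to search the finite graph of types reachable from $t_d(s)$. $\Box$

This proof uses totality only to keep cells non-empty. If the two operators are extended to replace an empty cell by a fixed cell for each agent and input, the proof covers arbitrary propositional event models.

## 7 Discussion and Outlook

The postulates can be satisfied on a plain Kripke model, but for planning it matters where an operator keeps its memory. The operators $*_{\mathrm{cnt}}$ and $*_{\mathrm{sph}}$ implement the same classical policy, lexicographic revision. The first keeps its preorder in a feature that no belief formula can detect, and planning with it is decidable. The second keeps its preorder in the agent's beliefs, and planning with it is undecidable. Theorem 2 shows that no better encoding in beliefs avoids this. A planner that needs Inclusion, Vacuity and DP2 for all agents, and a decision procedure for our actions, must let revision depend on something besides the reviser's beliefs. This gives a computational reason for adding information such as the plausibility orders of Baltag and Smets (2008).

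It matters that *every* agent obeys the postulates. Suppose that one agent $b$ revises by $*_{\mathrm{lin}}$, and that all others revise by $*_{\mathrm{sph}}$ with $h(a)=b$. Consider the data consisting of $\pi(s)$, $X_b(S)$, and the sets $\{(\pi(v),X_b(M,v))\mid v\in R_a(s)\}$ for $a\ne b$. These data determine their own values after any action, because the operator is flat for $b$ and the other agents read nothing else. Planning for goals of depth one is then decidable, as in Theorem 3. We have not classified the operators whose consultation graph is acyclic but has edges.

Our reduction also uses events that change facts, revisions at unbounded depth, and consistency of the operator's output at every depth. We leave open what happens without one of these features. In particular, it is open whether the obstruction persists when actions must be written in a language with fixed patterns of observability, such as that of Baral et al. (2022).
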